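# Tightness versus Tractability of Probabilistic Control Barrier Functions under Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter acting on a state estimate must keep the probability of violating its barrier condition below a level $\alpha$. This constraint is nonconvex. Its usual convex replacement, Conditional Value at Risk (CVaR), uses only about $1/e$ of a small risk budget even for Gaussian data. This paper determines how much of the budget tractability costs. We consider one step of a Lipschitz control-affine system with a convex barrier, a Gaussian state, and a nondegenerate additive Gaussian disturbance. The answer depends on a Lipschitz constant $\kappa$, assumed finite, that measures state uncertainty in units of the disturbance. Let $\rho=\kappa^2/(1+\kappa^2)$. For fixed $\kappa$ and $\alpha\to0$, we give a safe convex constraint that loses only $\alpha^{1/\rho+o(1)}=o(\alpha)$ of the budget, in every dimension. When the dimensions grow, reducing this loss by any constant factor greater than two is NP-hard, even for a linear barrier. With the disturbance integrated exactly, $\alpha^{-\rho+o(1)}$ independent state particles are necessary and sufficient to use almost the whole budget. The resulting guarantee is a single probability, and it holds although the same particles select the input.

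## I. Introduction

Control Barrier Functions (CBFs) enforce safety by projecting a desired input onto a set of safe inputs [1]. For control-affine systems with a known state, this projection is typically a small convex program. When the state is estimated and the dynamics are noisy, the barrier condition can only be required with probability $1-\alpha$ [2]. The set of safe inputs is then nonconvex in general, and it must be approximated from samples.

Echigo et al. [3] identify the resulting tension between tight guarantees and tractable computation. They address it for Lipschitz dynamics and Gaussian uncertainty with a particle approximation of CVaR. Their model raises three questions. How much of the risk budget must an efficient filter give up? How many particles does a tight filter need? Can the confidence in the particles and the probability of safety be merged, as they ask in their conclusion?

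We answer these questions by treating the two sources of uncertainty differently. After the disturbance is integrated out, the probit of the conditional risk is convex in the input. All nonconvexity then comes from states at which a violation is more likely than not. Gaussian isoperimetry shows that these states are much rarer than violations themselves.

*a) Related Works:* Sample-based probabilistic CBFs are developed in [2]–[4]. The CVaR program of [3] requires more than $\ln(2/\delta)/(2\alpha^2)$ particles at confidence $1-\delta$, and calls for fresh samples for verification unless the barrier increment is separable. None of its estimates is used below.

CVaR is the least conservative of the approximations obtained by applying a convex generating function to the constraint value [5]. Our constraint is outside that class because it applies a convex function to a conditional probit. Rescaling CVaR scenario by scenario can remove its conservatism, but the resulting problem is NP-hard [6], as are chance-constrained programs with discrete distributions [7]. Exact convexity is known under joint convexity in the decision and the uncertainty [8], and at small risk under generalized concavity conditions [9]. Lipschitz dependence on the state implies neither condition.

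The scenario approach permits sample reuse and gives a single-probability guarantee with order $n_u/\alpha$ samples, where $n_u$ is the input dimension [10]. It need not approach the optimal cost at risk $\alpha$. Inflating the noise [11] or scaling the decision [12] reduces the sample count by tightening the problem. Our filter uses polynomially fewer than $1/\alpha$ particles and competes with the exact optimum at risk $(1-o(1))\alpha$.

*b) Statement of Contributions:* We assume Lipschitz control-affine dynamics, a convex barrier, a Gaussian state, a nondegenerate Gaussian disturbance, and a finite constant $\kappa$ (Assumptions 1–3). Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law.

1. We construct a safe convex constraint with an explicit, dimension-free loss of risk budget (Theorem 1). The relative loss vanishes whenever $\kappa/z_\alpha\to0$.
2. We give a particle version with a single-probability guarantee, in which the disturbance is integrated exactly (Theorem 2). For fixed $\kappa$, its particle exponent $\rho$ is optimal among filters that see the drift only at independent draws of the state (Theorem 3).
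3. We prove that, for fixed $\kappa$ and growing dimensions, improving the loss by any constant factor greater than two is NP-hard. For every fixed $\lambda>0$, avoiding a constant relative loss on instances with $\kappa\le\lambda z_\alpha$ is also NP-hard. Our upper and lower bounds agree up to constants as $\lambda\to0$ and as $\lambda\to\infty$ (Theorem 4).

Section II states the problem. Section III develops the convex constraint and its particle version. Section IV proves the lower bounds, and Section V evaluates the guarantee numerically.

## II. Problem Setup

Consider the system
$$x_{t+1}=f(x_t)+g(x_t)u_t+d_t,\tag{1}$$
where $x_t\in\mathbb R^{n_x}$ and $u_t$ lies in a compact convex set $\mathcal U\subset\mathbb R^{n_u}$. Let $u_{\max}=\max_{u\in\mathcal U}\|u\|$. The maps $f$ and $g$ are Lipschitz with constants $L_f$ and $L_g$.

Norms are Euclidean or operator norms, and $s_+=\max(s,0)$. We write $G$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, $\bar\Phi=1-\Phi$, and $z_r=\bar\Phi^{-1}(r)$.

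**Assumption 1.** The state is $x_t=\mu_x+\Sigma_x^{1/2}\xi$ with $\xi$ standard Gaussian. The disturbance $d_t\sim\mathcal N(0,\Sigma_d)$ is independent of $\xi$, and $\Sigma_d$ is positive definite.

**Assumption 2.** The safe set is $\mathcal C=\{h\le0\}$, where $h$ is convex, $L_h$-Lipschitz, nonconstant, and negative somewhere.

Fix $\gamma\in[0,1)$. The barrier increment is $\Delta h=h(x_{t+1})-\gamma h(x_t)$, and the *risk* of an input is $R(u)=\mathbb P(\Delta h>0)$. For $\alpha\in(0,1/2)$, the ideal filter solves
$$\min_{u\in\mathcal U}\ \|u-u_{\rm des}\|^2\quad\text{s.t.}\quad R(u)\le\alpha.\tag{2}$$

A practical filter may use randomness independent of $(x_t,d_t)$, and it may abstain. We call it *$\alpha$-safe* if
$$\mathbb P(\text{it returns an input and }\Delta h>0)\le\alpha,$$
where the probability covers the state, the disturbance, and the filter's randomness.

For $c>\inf h$, define
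$$M(y,c)=\Phi^{-1}\big(\mathbb P(h(y+d_t)>c)\big).$$
This is finite because $\{h\le c\}$ is a proper closed convex set with nonempty interior. Since $\gamma h(x)>\inf h$ for every $x$, we may define the *conditional probit*
$$m(u,\xi)=M\big(f(x_t)+g(x_t)u,\ \gamma h(x_t)\big),\qquad\text{so that}\quad R(u)=\mathbb E\,\Phi(m(u,\xi)).\tag{3}$$

**Assumption 3.** There is $\kappa>0$ such that $m(u,\cdot)$ is $\kappa$-Lipschitz for every $u\in\mathcal U$.

Lemma 1 shows that this is automatic if $h$ is affine, if $\mathcal C$ is compact, or if $\gamma=0$. Set
$$\rho=\frac{\kappa^2}{1+\kappa^2},\qquad w_r=\frac{z_r}{\sqrt\rho}.$$
For affine $h$ one can take $\kappa=\sigma_x/\sigma_d$, where $\sigma_x$ bounds the Lipschitz constant of $\Delta h$ in $\xi$ and $\sigma_d=\|\Sigma_d^{1/2}\nabla h\|$. Then $\rho$ is the state's share of the sub-Gaussian variance proxy $\sigma_x^2+\sigma_d^2$.

## III. Proposed Approach

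We replace $\Phi$ in (3) by its tangent line on the positive half-axis:
$$\Psi(s)=\begin{cases}\Phi(s),&s\le0,\\ \tfrac12+\varphi(0)s,&s>0,\end{cases}\qquad \widetilde R(u)=\mathbb E\,\Psi(m(u,\xi)).\tag{4}$$
The function $\Psi$ is convex and increasing. It equals $\Phi(s)+D(s_+)$, where
$$D(s)=\tfrac12+\varphi(0)s-\Phi(s).$$
The function $D$ is odd and strictly convex on $[0,\infty)$, and
$$0\le D'(s)\le\varphi(0)s^2/2,\qquad D(s)\sim\varphi(0)s^3/6\quad(s\to0).\tag{5}$$

For $w>0$, $s\ge0$, and integers $j\ge1$, we also use
$$\bar\Phi(w+s)\le\bar\Phi(w)e^{-ws-s^2/2},\qquad \mathbb E(G-w)_+^j\le \frac{j!\,\bar\Phi(w)}{w^j}.\tag{6}$$
The first bound follows by translating the integration variable, and the second by integrating the first. Conditionally on $G>w$, the variable $w(G-w)$ converges in law and in moments to a unit exponential variable as $w\to\infty$.

### A. Structure of the Conditional Probit

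We rely on three classical results. Here $\nu$ is a standard Gaussian measure.

- *Ehrhard's inequality* [13]: for nonempty convex sets $A,B$ and $\theta\in[0,1]$,
$$\Phi^{-1}\big(\nu((1-\theta)A+\theta B)\big)\ge(1-\theta)\Phi^{-1}(\nu(A))+\theta\,\Phi^{-1}(\nu(B)).$$
- *Isoperimetry* [14]: if $\nu(A)\ge\Phi(a)$, the closed $s$-neighborhood of $A$ has measure at least $\Phi(a+s)$.
- *Hypercontractivity* [15]: if $G,G'$ are jointly Gaussian and standard with correlation $\sqrt\rho$, then $\|\mathbb E[F(G')\mid G]\|_{L^{1+s}}\le\|F(G')\|_{L^{1+\rho s}}$ for $s>0$.

**Lemma 1 (Convexity and Regularity).** *Under Assumptions 1–2, $m(\cdot,\xi)$ is convex. If $\gamma=0$, or $h$ is affine, or $\mathcal C$ is compact, then $m(u,\cdot)$ is Lipschitz with constant at most*
$$\|\Sigma_x^{1/2}\|\Big(\|\Sigma_d^{-1/2}\|(L_f+L_gu_{\max})+\gamma L_hL_c\Big),$$
*where $L_c<\infty$ depends only on $h$, $\gamma$, and $\Sigma_d$.*

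*Proof.* The set $\{(d,y,c):h(y+d)\le c\}$ is convex. Ehrhard's inequality, applied to its sections, shows that $M$ is jointly convex. Thus $m$ is convex in $u$.

By the Neyman–Pearson lemma, among sets of a given Gaussian measure, a half-space has the largest measure after a shift of the mean. Hence
$$|M(y,c)-M(y',c)|\le\|\Sigma_d^{-1/2}(y-y')\|.$$
It remains to find a Lipschitz constant $L_c$ for $M(y,\cdot)$ on the range of $\gamma h$. For $\gamma=0$, take $L_c=0$. For affine $h$, we have $M(y,c)=(h(y)-c)/\sigma_d$, so $L_c=1/\sigma_d$.

For compact $\mathcal C$, choose coordinates in which $\Sigma_d=I$, and let $\mathcal C$ lie in the ball of radius $r$ about the origin. Put $c_0=\gamma\min h$ and fix $c_1\in(\min h,c_0)$. Enclosing that ball in a half-space gives $M(y,c_0)\ge\|y\|-r$. Also $M(y,c_1)\le M(0,c_1)+\|y\|$. Since $M(y,\cdot)$ is convex and nonincreasing, its slope on $[c_0,\infty)$ has magnitude at most $L_c=(M(0,c_1)+r)/(c_0-c_1)$. ∎

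Among Lipschitz probits with a given risk, a linear one gives the most dispersed conditional risk. The proof combines isoperimetry with the single-crossing argument of Karlin and Novikoff [16].

**Lemma 2 (Linear Probits Are Extremal).** *Let $v$ be $\kappa$-Lipschitz and let $r=\mathbb E\,\Phi(v(\xi))$. For every nonnegative convex function $\psi$ on $(0,1)$,*
$$\mathbb E\,\psi\big(\Phi(v(\xi))\big)\le\mathbb E\,\psi\big(\Phi(\kappa(G-w_r))\big).$$

*Proof.* Let $F$ be the distribution function of $v(\xi)$ and let $T=F^{-1}\circ\Phi$. Then $T$ is nondecreasing, and $T(G)$ has the law of $v(\xi)$. Isoperimetry applied to $\{v\le T(a)\}$ gives $F(T(a)+\kappa s)\ge\Phi(a+s)$ for $s\ge0$. Thus $T(a+s)\le T(a)+\kappa s$.

Set $P=\Phi(T(G))$ and $P^*=\Phi(\kappa(G-w_r))$. Both have mean $r$, because
$$\mathbb E\,\Phi(\kappa(G-w))=\bar\Phi\big(\kappa w/\sqrt{1+\kappa^2}\big)=\bar\Phi(\sqrt\rho\,w).\tag{7}$$
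The continuous nonincreasing function $T(a)-\kappa(a-w_r)$ therefore vanishes at some $a_0$. Put $p_0=\Phi(T(a_0))$. If $G\ge a_0$, then $p_0\le P\le P^*$. If $G\le a_0$, then $P^*\le P\le p_0$.

Subtract from $\psi$ a supporting line at $p_0$, and call the result $\psi_0$. It is convex and minimized at $p_0$, so $\psi_0(P)\le\psi_0(P^*)$. Taking expectations proves the claim, since the subtracted terms have equal means. ∎

### B. A Nearly Lossless Convex Constraint

Define the *loss* and the function that will bound its relative size:
$$\ell_\kappa(r)=\mathbb E\,D\big(\kappa(G-w_r)_+\big),\qquad q(\lambda)=\frac{\lambda^3}{\sqrt{2\pi}}\,e^{-1/(2\lambda^2)}.$$
Both are increasing.

**Theorem 1 (Convex Risk Certificate).** *Under Assumptions 1–3, $\widetilde R$ is convex and*
$$R(u)\le\widetilde R(u)\le R(u)+\ell_\kappa(R(u)).\tag{8}$$
*Consequently, within $\mathcal U$,*
$$\{R\le\alpha-\ell_\kappa(\alpha)\}\ \subseteq\ \{\widetilde R\le\alpha\}\ \subseteq\ \{R\le\alpha\}.\tag{9}$$
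*For every $\alpha\in(0,1/2)$,*
$$\ell_\kappa(\alpha)\le\varphi(0)(\kappa/w_\alpha)^3\,\bar\Phi(w_\alpha)\le\alpha\,q(\kappa/z_\alpha).\tag{10}$$
*For fixed $\kappa$ and $\alpha\to0$, $\ell_\kappa(\alpha)=\alpha^{1/\rho+o(1)}$.*

*Proof.* Convexity follows from Lemma 1, since $\Psi$ is convex and increasing. We have $\widetilde R-R=\mathbb E D(m_+)\ge0$.

The function $p\mapsto(\Phi^{-1}(p))_+$ is convex, and $D$ is convex and increasing on $[0,\infty)$. Lemma 2 applied to their composition gives the upper bound in (8). Monotonicity of $\ell_\kappa$ gives (9).

The first bound in (10) follows from (5) and (6). For the second, $w_\alpha\ge z_\alpha$ and $w_\alpha^2-z_\alpha^2=z_\alpha^2/\kappa^2$, so (6) gives $\bar\Phi(w_\alpha)\le\alpha e^{-z_\alpha^2/(2\kappa^2)}$.

For fixed $\kappa$, the exponential limit stated after (6) shows that the first bound in (10) is asymptotically an equality. Finally, $\bar\Phi(w_\alpha)=\alpha^{1/\rho+o(1)}$. ∎

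When state uncertainty dominates, it is better to take the tangent at a negative point. For $\lambda\ge3$, define $b_\lambda>0$ by $\varphi(b_\lambda)=1/\lambda$. Thus $b_\lambda\sim\sqrt{2\ln\lambda}$.

**Corollary 1 (Large State Uncertainty).** *Under Assumptions 1–3, suppose $\kappa\le\lambda z_\alpha$ with $\lambda\ge3$, and write $b=b_\lambda$. Let $\Psi_b$ equal $\Phi$ on $(-\infty,-b]$ and its tangent at $-b$ thereafter. The convex constraint*
$$(\lambda/b)\,\mathbb E\,\Psi_b(m(u,\xi))\le\alpha$$
*implies $R(u)\le\alpha$, and it holds whenever $R(u)\le\alpha b/(2\lambda)$.*

*Proof.* We have $\lambda/b=1/(b\varphi(b))\ge1$. For $s\ge-b$,
$$(\lambda/b)\Psi_b(s)\ge\Phi(-b)+(s+b)/b.$$
The right side dominates the chord of the convex function $\Phi$ on $[-b,0]$ and exceeds $1$ for $s\ge0$. Thus $(\lambda/b)\Psi_b\ge\Phi$ everywhere.

Conversely, $\Psi_b(s)\le\Phi(s)+s_+/\lambda$. If $r=R(u)\le\alpha$, Lemma 2 and (6) give $\mathbb E\,m_+\le\kappa\bar\Phi(w_r)/w_r\le\lambda r$. Hence $\mathbb E\,\Psi_b(m)\le2r$. ∎

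**Remark 1 (Whole Trajectories under Nonlinear Feedback).** Theorem 1 uses only convexity of $m$ in the decision and its Lipschitz constant in $\xi$. The decision may therefore be a policy.

Consider a linear system with linear measurements whose initial state and noises are independent nondegenerate Gaussians. Let $\xi$ be the causally whitened output of the uncontrolled system. Causal output feedback can be written as $\mathbf u=\pi(\xi)$, as in [17]. The stacked trajectory is then
$$\mathbf x=\bar{\mathbf x}+A_1\xi+A_2\pi(\xi)+\mathbf e,$$
where the smoothing error $\mathbf e\sim\mathcal N(0,\Sigma_e)$ is nondegenerate and independent of $\xi$. The causal policies for which $\Sigma_e^{-1/2}(A_1\xi+A_2\pi(\xi))$ is $\kappa$-Lipschitz form a convex class. On this class, (8)–(10) apply to the probability of leaving $\mathcal C$ at any time in a finite horizon, without a union bound.

### C. Tractable Particle-Based Optimization

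Estimating a probability of order $\alpha$ from indicators requires order $1/\alpha$ samples. The conditional risk needs fewer, because it can be truncated far below $1$ with little change in its mean. Truncation plays a similar role in the analysis of importance sampling [18].

**Lemma 3 (Truncation).** *For $\eta\in(0,1)$, let*
$$\tau=\alpha^{1-\rho}\exp\sqrt{\ln(1/\alpha)\ln(1/\eta)}.$$
*If $v$ is $\kappa$-Lipschitz and $\mathbb E\,\Phi(v(\xi))\le\alpha$, then $\mathbb E\,(\Phi(v(\xi))-\tau)_+\le\eta\alpha$.*

*Proof.* Let $r=\mathbb E\,\Phi(v(\xi))$. For $G'$ with correlation $\sqrt\rho$ to $G$, we have $\Phi(\kappa(G-w_r))=\mathbb P(G'>z_r\mid G)$. Lemma 2 and hypercontractivity give, for $s>0$,
$$\mathbb E\,\Phi(v(\xi))^{1+s}\le\alpha^{(1+s)/(1+\rho s)}\le\alpha^{1+s(1-\rho)-s^2/4}.$$
The last step uses $(1+\rho s)^{-1}\ge1-\rho s$ and $\rho(1-\rho)\le1/4$. Now apply $(p-\tau)_+\le p^{1+s}\tau^{-s}$ with $s=2\sqrt{\ln(1/\eta)/\ln(1/\alpha)}$. ∎

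Fix $\eta\in(0,1/5)$ and put $\Gamma=u_{\max}\,\mathbb E\|\Sigma_d^{-1/2}g(x_t)\|$. Define
$$k=\Big\lceil\frac1\eta\ln\frac2{\eta\alpha}\Big\rceil,\qquad n=\Big\lceil\frac{2\tau}{\eta^2\alpha}\Big(n_u\ln\Big(1+\frac{2\Gamma}{\eta\alpha}\Big)+\ln\frac{2k}{\eta\alpha}\Big)\Big\rceil.\tag{11}$$

**Problem 1.** Draw $k$ independent batches of $n$ independent state particles. For each batch $\xi^1,\dots,\xi^n$, solve the convex program
$$\min_{u\in\mathcal U}\ \|u-u_{\rm des}\|^2\quad\text{s.t.}\quad\frac1n\sum_{i=1}^n\Psi(m(u,\xi^i))\le(1-4\eta)\alpha.\tag{12}$$
Return the solution of least cost. Abstain if every batch is infeasible.

**Theorem 2 (Single-Probability Safety and Near-Optimality).** *Under Assumptions 1–3, let $\alpha'=(1-5\eta)\alpha-\ell_\kappa(\alpha)$. With probability at least $1-\eta\alpha$, both of the following hold:*

1. *Every input feasible for some batch has risk at most $(1-\eta)\alpha$.*
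2. *If (2) is feasible at level $\alpha'$, Problem 1 returns an input whose cost is at most the optimal cost at that level.*

*In particular, the filter is $\alpha$-safe. If (2) is feasible at level $\alpha'$, then $\mathbb P(\text{abstention or }\Delta h>0)\le\alpha$.*

*For fixed $\kappa,n_u,\Gamma$ and $\alpha\to0$, the choice $\eta=1/\ln(1/\alpha)$ gives $\alpha'=(1-o(1))\alpha$ with $nk=\alpha^{-\rho+o(1)}$ particles.*

*Proof.* Cover $\mathcal U$ by at most $(1+2\Gamma/(\eta\alpha))^{n_u}$ balls of radius $\eta\alpha u_{\max}/\Gamma$, and call their intersections with $\mathcal U$ cells. If $\Gamma=0$, use one cell.

Consider a cell $B$ containing an input of risk greater than $(1-\eta)\alpha$. The function $v=\inf_{u\in B}m(u,\cdot)$ is $\kappa$-Lipschitz. By the proof of Lemma 1,
$$|m(u,\xi)-m(u',\xi)|\le\|\Sigma_d^{-1/2}g(x_t)\|\,\|u-u'\|.$$
Since $\Phi$ is $\varphi(0)$-Lipschitz and $2\varphi(0)<1$, it follows that $\mathbb E\,\Phi(v)\ge(1-2\eta)\alpha$. Subtract a nonnegative constant from $v$ so that equality holds.

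By Lemma 3, $W=\min(\Phi(v(\xi)),\tau)$ satisfies $\mathbb EW\ge(1-3\eta)\alpha$ and $\mathbb EW^2\le\tau\alpha$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, yields
$$\mathbb P\Big(\frac1n\sum_iW_i\le(1-4\eta)\alpha\Big)\le\exp\Big(-\frac{n\eta^2\alpha}{2\tau}\Big).$$
Outside this event, no input of $B$ is feasible for the batch, because $\Psi(m(u,\xi^i))\ge W_i$ on $B$. A union bound over cells and batches shows that statement 1 fails with probability at most $\eta\alpha/2$.

Next, let $u^*$ solve (2) at level $\alpha'$. Theorem 1 gives $\widetilde R(u^*)\le(1-5\eta)\alpha$. By Markov's inequality, a given batch rejects $u^*$ with probability at most $(1-5\eta)/(1-4\eta)\le1-\eta$. All batches reject it with probability at most $e^{-\eta k}\le\eta\alpha/2$. This proves statement 2.

The particles are independent of $(x_t,d_t)$, so both single-probability bounds follow from $(1-\eta)\alpha+\eta\alpha=\alpha$. The asymptotic claim follows from (10) and (11). ∎

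**Remark 2 (Computation).** For affine $h$, each $m(u,\xi^i)$ is an explicit affine function of $u$. Then (12) has $n_u$ variables and one smooth convex constraint besides $u\in\mathcal U$. For fixed $\kappa$, the choice $\eta=\ell_\kappa(\alpha)/(\alpha\ln(1/\alpha))$ gives
$$\alpha'=\alpha-(1+o(1))\,\ell_\kappa(\alpha),$$
with $nk$ polynomial in $1/\alpha$, $n_u$, and $\ln(2+\Gamma)$. The proof of Theorem 2 also applies to the majorant of Corollary 1, with $\alpha'=(1-5\eta)\alpha b_\lambda/(2\lambda)$. For nonaffine $h$, evaluating $m$ requires the Gaussian measure of a convex set, which Theorem 2 assumes is computed exactly.

**Remark 3 (Safety over a Horizon).** Suppose Assumptions 1–3 hold at each step conditionally on the controller's information. The probability of being outside $\mathcal C$ at some time $t\le H$, with no earlier abstention, is then at most $\mathbb P(x_0\notin\mathcal C)+H\alpha$. This follows from a union bound and involves no separate confidence level.

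## IV. Fundamental Limits

### A. The Number of Particles

Call a filter *$n$-particle* if it knows all problem data except $f$, and observes $f$ only at $n$ independent draws of the state. Its computation is unrestricted. Below the exponent $\rho$, every safe filter of this kind rejects some inputs whose risk is polynomially smaller than $\alpha$.

**Theorem 3 (Optimality of the Particle Exponent).** *Fix $\kappa>0$ and $r\in(0,\rho)$. Let an $n$-particle filter with $n\le\alpha^{-r}$ be $\alpha$-safe on all scalar instances satisfying Assumptions 1–3 with this $\kappa$. As $\alpha\to0$, there is such an instance on which*
$$R(u_{\rm des})\le\alpha^{\,1+\frac{(\sqrt\rho-\sqrt r)^2}{1-\rho}-o(1)},$$
*yet the filter returns $u_{\rm des}$ with probability at most $1/2$.*

*Proof.* Take $h(x)=x$, $\gamma=0$, $g=1$, $\mathcal U=[-1,1]$, $u_{\rm des}=0$, and standard normal $x_t,d_t$. Let $w=w_{4\alpha}$ and define $a>0$ by $\bar\Phi(a)=\alpha^r/4$. Compare the drifts
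$$f_1(x)=\kappa(x-w),\qquad f_0(x)=f_1(\min(x,a)).$$

Under $f_1$, the input $0$ has risk $4\alpha$ by (7), so it is returned with probability at most $1/4$. With probability at least $3/4$, all particles lie below $a$ and the two drifts give identical observations. Under $f_0$, the input $0$ is therefore returned with probability at most $1/2$.

Its violation event under $f_0$ is the wedge
$$\{(x,d):\ \kappa x+d>\kappa w,\ \ d>\kappa(w-a)\}.$$
We have $a\sim\sqrt r\,z_\alpha$ and $w\sim z_\alpha/\sqrt\rho$, so $0<a<\rho w$ for small $\alpha$. The corner $(a,\kappa(w-a))$ is then a nonnegative combination of the normals $(\kappa,1)$ and $(0,1)$. It is thus the point of the closed wedge nearest the origin, and
$$R(0)\le\exp\Big(-\tfrac12\big(a^2+\kappa^2(w-a)^2\big)\Big).$$
Substituting the asymptotics of $a$ and $w$, with $z_\alpha^2\sim2\ln(1/\alpha)$, gives the stated exponent. ∎

### B. The Loss of Risk Budget

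For $\alpha_0<\alpha$, let $\mathrm{Gap}(\alpha_0,\alpha)$ be the problem of distinguishing $\min_{\mathcal U}R\le\alpha_0$ from $\min_{\mathcal U}R>\alpha$. A filter solves it if it returns only inputs of risk at most $\alpha$, and returns one whenever risk $\alpha_0$ is attainable.

We reduce from Label Cover. An instance is a biregular bipartite graph with a map $\pi_e$ from left labels to right labels on each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint. For every $\varepsilon>0$, there is a polynomial-time reduction from 3SAT to instances with constant label sets and the following property [19]–[21]. A satisfiable formula gives an instance in which one labeling satisfies all edges. For an unsatisfiable formula, no labeling satisfies more than a fraction $\varepsilon^2$.

The next lemma encodes this gap in a Lipschitz function of a Gaussian vector. Its polytope follows the approach to quadratic programming in [22], and averaging over labels is a standard dictatorship test, as in [23].

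**Lemma 4 (Gaussian Encoding).** *Fix $p\in(0,1)$ and $\varepsilon\in(0,p/2)$. From a 3SAT formula of size $S$, one can construct in polynomial time a polytope $\mathcal U$ and a function $Y(u,\zeta)\in[0,1]$. It is linear in $u\in\mathcal U$ and $L$-Lipschitz in $\zeta$, with $L=O(\sqrt{\ln S})$. For standard Gaussian $\zeta$:*

1. *$\mathbb EY$ does not depend on $u$, lies in $[p-2\varepsilon,p]$, and is computable in polynomial time to any inverse polynomial accuracy.*
2. *If the formula is satisfiable, some $u\in\mathcal U$ has $\mathbb P(Y>0)\le p$.*
3. *Otherwise, every $u\in\mathcal U$ has $\mathbb E|Y-p|\le3\varepsilon$.*

*Proof.* Take the Label Cover instance, with right vertices $1,\dots,N$, where we may assume $N\ge2$. A point of $\mathcal U$ assigns to each vertex $v$ a probability vector $u_v$ on its labels. For every edge $e=(v,j)$, require that $\pi_e$ push $u_v$ forward to $u_j$.

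Drawing labels independently from these vectors satisfies $e=(v,j)$ with probability $\|u_j\|^2$. For an unsatisfiable formula, every $u\in\mathcal U$ therefore obeys
$$\frac1N\sum_{j=1}^N\|u_j\|^2\le\varepsilon^2.\tag{13}$$

Let $\zeta$ have one coordinate $\zeta_j$ for each right vertex and one coordinate $\zeta'_a$ for each right label. Choose a rational $t$ of order $\varepsilon/\sqrt{\ln N}$ with $t\sqrt{2\ln N}+t^2/2\le\varepsilon$, and put
$$s_j=\min\Big\{1,\ \big(\zeta_j-\max_{i\ne j}\zeta_i\big)_+/t\Big\}.$$
At most one $s_j$ is positive. The probability that some $s_j$ equals $1$ is
$$N\int\varphi(x+t)\Phi(x)^{N-1}dx=\mathbb E\,e^{-t\max_j\zeta_j-t^2/2}\ge1-\varepsilon,\tag{14}$$
by Jensen's inequality and $\mathbb E\max_j\zeta_j\le\sqrt{2\ln N}$.

Fix a continuous piecewise linear ramp $\beta:\mathbb R\to[0,1]$ with rational breakpoints, $\mathbb P(\beta(G)>0)\le p$, and $\mathbb P(\beta(G)=1)\ge p-\varepsilon$. Define
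$$Y(u,\zeta)=\sum_js_j\sum_au_j(a)\,\beta(\zeta'_a).$$
Since at most one $s_j$ is positive, $Y$ is Lipschitz with constant at most $\sqrt2/t+\operatorname{Lip}(\beta)$. Its mean is $N\,\mathbb Es_1\,\mathbb E\beta(G)$, which lies in the stated interval. This expression involves integrals in at most two variables, so quadrature gives statement 1.

For statement 2, take the point masses of a satisfying labeling. Conditionally on the $\zeta_j$, the event $Y>0$ then requires one specified $\beta(\zeta'_a)$ to be positive.

For statement 3, let $j^*$ index the largest $\zeta_j$, and put $Y'=\sum_au_{j^*}(a)\beta(\zeta'_a)$. By (14), $Y=Y'$ with probability at least $1-\varepsilon$. The index $j^*$ is uniform, so (13) gives $\operatorname{Var}Y'\le\varepsilon^2$. Also $|\mathbb EY'-p|\le\varepsilon$. The triangle inequality completes the proof. ∎

**Theorem 4 (Optimality of the Loss).** *In each case below, $\mathrm{Gap}(\alpha_0,\alpha)$ is NP-hard on instances satisfying Assumptions 1–3. The state and input dimensions are part of the instance. Hardness holds even when $h$ is linear, $\gamma=0$, $\mathcal U$ is a polytope, and $1/\alpha$ is polynomial in the instance size.*

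- *(a) A rational $\kappa>0$ and $c\in(0,1/2)$ are fixed, and $\alpha_0=\alpha-c\,\ell_\kappa(\alpha)$.*
- *(b) A number $\lambda>0$ is fixed, $\kappa\le\lambda z_\alpha$, and $\alpha_0=(1-c)\alpha$ for a fixed $c\in(0,c_*(\lambda))$. Here $c_*(\lambda)>0$ is given by (17), and $c_*(\lambda)/q(\lambda)\to1/2$ as $\lambda\to0$.*
- *(c) A sufficiently large rational $\lambda$ is fixed, $\kappa\le\lambda z_\alpha$, and $\alpha_0=70\,\alpha\, b_\lambda/\lambda$.*

*Proof.* Use $\mathcal U$ and $Y$ from Lemma 4. An empty $\mathcal U$ is detected by linear programming and certifies unsatisfiability, so assume it is nonempty.

Let the state be the standard Gaussian vector $(\xi_0,\zeta)$. Take $\Sigma_d=I$ and $\gamma=0$, and let $h$ be the first coordinate. Given a function $m$ that is affine in $u$ with Lipschitz coefficients, choose $f+gu$ to have first coordinate $m$ and all others zero. Its conditional probit is then $m$.

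Below, $w$ is an integer of order $\sqrt{\ln S}$ that exceeds a sufficiently large constant. Thus $\bar\Phi(w)$ is inverse polynomial in $S$.

*Construction for (a) and (b).* Take $p=2/3$, a small rational $\varepsilon$, and $w\ge2L/\varepsilon^2$. In (b), set $\kappa=\lambda'w$ for a rational $\lambda'<\lambda$ close to $\lambda$. Define
$$X=\frac{3Y-1}2,\qquad A=(1-\varepsilon)\kappa\min\Big\{(\xi_0-w)_+,\frac1{\varepsilon w}\Big\},$$
$$m=\kappa\min(\xi_0-w,0)+AX.$$
Note that $X\in[-1/2,1]$. On $\{\xi_0<w\}$, the gradient of $m$ has norm $\kappa$. On $\{\xi_0>w\}$, its squared norm is almost everywhere at most
$$(1-\varepsilon)^2\kappa^2\Big(1+\Big(\frac{3L}{2\varepsilon w}\Big)^2\Big)\le\kappa^2.$$
Hence $m$ is $\kappa$-Lipschitz.

Since $A$ and $X$ are independent,
$$R(u)=r_0-\mathbb E\,D(AX),\qquad r_0=\mathbb E\,\Phi(\kappa\min(\xi_0-w,0))+\varphi(0)\,\mathbb EA\,\mathbb EX.$$
By Lemma 4, $r_0$ does not depend on $u$. By (5), replacing $Y$ with another value $Y'\in[0,1]$ changes $D(AX)$ by at most $0.3A^3|Y-Y'|$.

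If the formula is unsatisfiable, compare $Y$ with the constant $2/3$. Every input satisfies
$$R(u)\ge r_{\rm no}:=r_0-\mathbb E\,D(A/2)-\varepsilon\,\mathbb EA^3.$$

If it is satisfiable, take the input from Lemma 4. There is a Bernoulli variable $B\ge Y$ with mean $2/3$, independent of $\xi_0$, and $\mathbb E(B-Y)\le2\varepsilon$. Comparing $Y$ with $B$ and using that $D$ is odd gives
$$R(u)\le r_{\rm yes}:=r_0-\tfrac23\mathbb E\,D(A)+\tfrac13\mathbb E\,D(A/2)+\varepsilon\,\mathbb EA^3.$$
Therefore
$$r_{\rm no}-r_{\rm yes}=\mathbb E\,J(A)-2\varepsilon\,\mathbb EA^3,\qquad J(s)=\tfrac23\big(D(s)-2D(s/2)\big).\tag{15}$$
Strict convexity gives $J(s)>0$ for $s>0$. By (5), $J(s)\le\varphi(0)s^3/9$, and $J(s)\sim\varphi(0)s^3/12$ at zero.

We next locate $r_{\rm no}$. Let $r_{1/2}$ be the risk obtained by setting $X\equiv1/2$. The corresponding probit is nonnegative on $\{\xi_0>w\}$ and at most $\kappa(\xi_0-w)$ everywhere. Thus $\bar\Phi(w)/2\le r_{1/2}\le\bar\Phi(\sqrt\rho\,w)$. Moreover,
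$$r_{\rm no}=r_{1/2}+\varphi(0)\,\mathbb EA\,(\mathbb EX-\tfrac12)-\varepsilon\,\mathbb EA^3,\qquad \mathbb EX-\tfrac12\in[-3\varepsilon,0].$$
Since $\kappa/w$ is bounded, (6) shows that for small $\varepsilon$,
$$\bar\Phi(w)/4\le r_{\rm no}\le\bar\Phi(\sqrt\rho\,w).\tag{16}$$

The limits below show that (15) is positive and inverse polynomial in $S$. By quadrature, we can therefore choose a rational $\alpha<r_{\rm no}$ such that $r_{\rm no}-\alpha$ is at most an arbitrarily small fixed fraction of (15). Then $1/\alpha$ is polynomial in $S$. It remains to compare (15) with the claimed gaps.

*Case (a).* Here $\kappa/w\to0$. Let $w\to\infty$ and then $\varepsilon\to0$. The exponential limit of $w(\xi_0-w)$, whose third moment is $6$, gives
$$\frac{r_{\rm no}-r_{\rm yes}}{\varphi(0)(\kappa/w)^3\,\bar\Phi(w)}\longrightarrow\frac12.$$
By (10), (16), and monotonicity of $\ell_\kappa$, the denominator is at least $\ell_\kappa(\alpha)$. Fixing $\varepsilon$ small and then $w$ large yields $r_{\rm yes}\le\alpha-c\,\ell_\kappa(\alpha)$.

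*Case (b).* Here $\rho\to1$ as $w\to\infty$, and (16) gives $z_\alpha\ge\sqrt\rho\,w$. Thus $\kappa\le\lambda z_\alpha$ for large $w$. Also
$$\bar\Phi(\sqrt\rho\,w)/\bar\Phi(w)\longrightarrow e^{1/(2\lambda'^2)}.$$
Let $w\to\infty$, then $\varepsilon\to0$, and then $\lambda'\to\lambda$. The ratio of (15) to $\bar\Phi(\sqrt\rho\,w)$ tends to
$$c_*(\lambda):=e^{-1/(2\lambda^2)}\int_0^\infty J(\lambda s)e^{-s}ds>0.\tag{17}$$
Since $\alpha\le\bar\Phi(\sqrt\rho\,w)$, suitable fixed choices give $r_{\rm yes}\le(1-c)\alpha$. Dominated convergence gives $c_*(\lambda)/q(\lambda)\to1/2$.

*Case (c).* Put $b=\lceil b_\lambda\rceil$, $p=4b/\lambda$, $\varepsilon=p/12$, and $\kappa=\lambda w$, with $w\ge L$. Define
$$m=\kappa\min(\xi_0-w,0)-b+\frac\kappa2\min\Big\{(\xi_0-w)_+,\frac1w\Big\}\,Y.$$
The same gradient calculation shows that $m$ is $\kappa$-Lipschitz.

For an unsatisfiable formula, Markov's inequality gives $\mathbb P(Y\ge p/2)\ge1/2$ for every input. On this event, $m\ge0$ whenever $\xi_0\ge w+1/w$. Since $\bar\Phi(w+1/w)/\bar\Phi(w)\to1/e$, every input has $R(u)>\bar\Phi(w)/12$ for large $w$.

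For a satisfiable formula, the input from Lemma 4 and (6) give
$$R(u)\le\bar\Phi(b)\,\mathbb E\,e^{-\kappa^2(w-\xi_0)_+^2/2}+p\,\bar\Phi(w).$$
Using $\varphi(w-s)\le\varphi(w)e^{ws}$, the expectation is at most
$$\bar\Phi(w)+\sqrt{2\pi}\,e^{1/(2\lambda^2)}\frac{\varphi(w)}{\lambda w}\le2\bar\Phi(w)$$
for large $\lambda$ and $w$. Also $\bar\Phi(b)\le1/\lambda$. Hence
$$R(u)\le(2+4b)\,\bar\Phi(w)/\lambda\le5\,b_\lambda\bar\Phi(w)/\lambda$$
for large $\lambda$. Choose a rational $\alpha\in[\bar\Phi(w)/14,\ \bar\Phi(w)/12]$. Then $R(u)\le70\,\alpha\,b_\lambda/\lambda$, and $z_\alpha\ge w$ gives $\kappa\le\lambda z_\alpha$. ∎

**Remark 4.** Parts (a), (b), and (c) are the counterparts of (9), (10), and Corollary 1, respectively. Because $1/\alpha$ is polynomially bounded, they exclude even algorithms whose running time is polynomial in $1/\alpha$, unless $\mathrm P=\mathrm{NP}$. They exclude randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

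## V. Numerical Illustration

Table I evaluates closed-form expressions; no simulation is involved. By Theorem 1, the proposed constraint accepts every input whose risk is at most a fraction $1-q(\kappa/z_\alpha)$ of $\alpha$.

For comparison, suppose $\Delta h$ is exactly Gaussian. The constraint $\mathrm{CVaR}_\alpha(\Delta h)\le0$, which bounds the mean of the worst $\alpha$-fraction of outcomes, is then equivalent to $R\le\bar\Phi(\varphi(z_\alpha)/\alpha)$. This threshold is asymptotic to $\alpha/e$.

**Table I.** Usable fraction of the risk budget, before sampling error. Entries for the proposed constraint are lower bounds valid in every dimension.

| $\alpha$ | CVaR, Gaussian increment | Proposed, $\kappa=1$ | Proposed, $\kappa=2$ | Proposed, $\kappa=3$ |
|---|---|---|---|---|
| $10^{-2}$ | 38% | 99.7% | 87.1% | 36.6% |
| $10^{-3}$ | 38% | 99.98% | 96.7% | 78.5% |
| $10^{-6}$ | 37% | 99.99% | 99.8% | 97.1% |

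## VI. Conclusion

For Lipschitz control-affine systems with convex barriers and Gaussian uncertainty, the cost of tractability is governed by $\kappa/z_\alpha$. When this ratio tends to zero, a convex constraint uses asymptotically the whole risk budget. When it is allowed to be a positive constant, avoiding a constant loss in growing dimension is NP-hard. For fixed $\kappa$, the number $\rho$ determines both the loss $\alpha^{1/\rho+o(1)}$ and the particle count $\alpha^{-\rho+o(1)}$.

The results require a nondegenerate disturbance and take the Gaussian state model as exact, whereas an extended Kalman filter only approximates it. Two questions remain open: whether the factor of two between Theorems 1 and 4(a) can be closed, and how far adaptively placed particles can lower the exponent $\rho$.
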